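# The exact value of variance information in heterogeneity-aware integrative regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protein prediction models for several ancestral groups can be fit jointly by assuming that the groups share their relevant SNPs, but not their effect sizes or error variances. The variances are then estimated with the coefficients, replaced by pilot estimates, or assumed equal. We ask what each kind of knowledge about the variances is worth to the best possible estimator. Suppose the log-variances are known to lie in a given convex set, and the sample sizes are proportional to the log of the number of candidate supports. We find the exact asymptotic minimax risk for standardized in-sample prediction over worst-case designs, and show that Gaussian designs attain it. Knowing the variance ratios is as good as knowing the variances. For two groups of equal size, the value of pilot estimates has a closed form in which only the more accurate pilot matters. With no information, the risk is given by a formula of Pinsker type. The upper bound rests on a version of Stam's inequality that holds with high probability for every design and prior.

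## 1 Introduction

Genetic prediction models for protein expression are trained on small samples, especially in ancestral groups that genomic studies have undersampled. Fitting the groups jointly helps because protein quantitative trait loci (pQTLs) are largely shared. To pool the evidence for a SNP, however, one must decide how much weight each group's residual sum of squares deserves. This depends on error variances that differ across groups and are rarely known.

Molstad et al. (2023) address this with HEAT, a jointly convex penalized likelihood estimator of the coefficients and the variances. They compare it with three relatives: an oracle version given the true variances, a restricted version assuming a common variance, and a two-step version using pilot estimates. Their error bound for the two-step version has terms that grow with the error in the pilots. These comparisons concern particular estimators. We ask the corresponding question about all estimators: *how much accuracy is a given piece of information about the variances worth?*

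We use their model. For $j\in[J]=\{1,\dots,J\}$, we observe
$$
y_j=X_j\beta_j+\sigma_j\varepsilon_j,\qquad X_j\in\mathbb R^{n_j\times p},\tag{1}
$$
where $B=(\beta_1,\dots,\beta_J)$ has at most $s$ nonzero rows. Let $n=\sum_j n_j$ and $D=\log\binom ps$. We study the regime in which each $n_j$ is proportional to $D$. Here a population's own data may not determine its error variance, so outside information can matter at first order.

Our main result gives the minimax risk, with its exact constant, for every convex set of possible log-variances. For example, suppose that there are two populations of equal size, and that $\log\sigma_j^2$ is known to lie in an interval of length $\eta_j$. Then the minimax risk is asymptotic to
$$
n\left\{1-\frac{e^{-2D/n}}{\cosh(\eta/2)}\right\},\qquad \eta=\min(\eta_1,\eta_2,4D/n).
$$
Thus one exactly known variance is as good as two, while two crude pilots are no better than none.

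## 2 Methodology

### 2.1 Minimax risk under partial knowledge of the variances

We measure accuracy by the standardized model error
$$
\mathcal L(\widehat B)=\sum_{j=1}^J\frac{\|X_j(\widehat\beta_j-\beta_j)\|^2}{\sigma_j^2}.\tag{2}
$$
This loss does not depend on the units in which each response is measured. Using the raw responses as fitted values gives risk $n$.

Fix a set $\mathcal K\subseteq\mathbb R^J$ and a signal-to-noise bound $\Gamma\in(0,\infty]$. Let $\Omega$ consist of all $(B,\sigma)$ such that $B$ has at most $s$ nonzero rows,
$$
(\log\sigma_1^2,\dots,\log\sigma_J^2)\in\mathcal K,\qquad\text{and}\qquad \|X_j\beta_j\|^2\le\Gamma n_j\sigma_j^2\quad\text{for all }j.
$$
For designs $X=(X_1,\dots,X_J)$, define
$$
\mathcal R(X)=\inf_{\widehat B}\sup_{(B,\sigma)\in\Omega}\mathbb E\,\mathcal L(\widehat B),\tag{3}
$$
where the estimator may use $X$, $s$, $\Gamma$ and $\mathcal K$.

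The set $\mathcal K$ records what the analyst knows. A single point is the oracle setting, and the diagonal line is the model with a common unknown variance. A box describes external pilots of guaranteed accuracy. The choice $\mathcal K=\mathbb R^J$ is the setting of HEAT, and of any two-step method whose pilots come from the same data. Rescaling the responses translates $\mathcal K$ and leaves (3) unchanged.

### 2.2 Alternative parameterization

The answer is simplest in terms of total variances and heritabilities. Write the total variance of the $j$th response as $e^{a_j}$ and its error variance as $e^{a_j-z_j}$, so that the heritability is $1-e^{-z_j}$. Let $\nu_j=\lim n_j/D$, $\nu=\sum_j\nu_j$ and $\gamma=\log(1+\Gamma)$, and define
$$
\mathcal Z=\Big\{z\in\mathbb R^J:\ 0\le z_j\le\gamma\ \text{ for all }j,\quad \sum_j\nu_jz_j\le2\Big\}.\tag{4}
$$

Call a finite family $z^{(1)},\dots,z^{(m)}$ *confusable* if there is one $a\in\mathbb R^J$ such that $a-z^{(i)}\in\mathcal K$ for every $i$. Its members can then produce the same total variances without contradicting what the analyst knows. With exponentials taken coordinatewise, define
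$$
V(\mathcal K)=\sup\ \Psi\Big(\sum_i\pi_ie^{z^{(i)}}\Big),\qquad \Psi(x)=\sum_j\nu_j\Big(1-\frac1{x_j}\Big).\tag{5}
$$
The supremum is over confusable families in $\mathcal Z$ and probability vectors $\pi$.

To motivate (5), note that population $j$ supplies at most about $n_jz_j/2$ nats of information about the support. For $z\in\mathcal Z$, the total does not exceed the $D$ nats needed to find it. While the support is hidden, one can only shrink $y_j$ towards zero, at risk $n_j(1-e^{-z_j})$. Against a confusable family, one shrinkage factor must serve all members. Since the loss is divided by $\sigma_j^2=e^{a_j-z_j}$, it is $e^{z_j}$ that gets averaged.

### 2.3 Relation to existing approaches

For a known common variance, Lounici et al. (2011) established the rates for group-sparse and multi-task regression. Liu et al. (2015) and Ren et al. (2019) proposed square-root estimators that accommodate unequal unknown variances. HEAT instead builds on the convex parameterization of Städler et al. (2010). The guarantees for these estimators hold up to constants and require restricted eigenvalue conditions. Chaabouni and Gamarnik (2026) compare methods that do and do not know heterogeneous noise levels, but for support recovery of a single coefficient vector.

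The closest work is that of Verzelen (2012), reviewed by Giraud et al. (2012). For one population and known $s$, it shows that the worst-design prediction risk is of order $\min\{s\log(p/s),n\}$. It also shows that adapting to both $s$ and $\sigma$ becomes impossible once $s\log(p/s)$ is large compared with $n$. The reason is that a strong sparse signal can imitate pure noise, and our lower bound uses the same mechanism. Reeves et al. (2019) located the threshold for this imitation for binary coefficients at high signal-to-noise ratio. Sharp minimax constants for estimating the coefficients are known for Gaussian designs when $s\log p=o(n)$ (Su and Candès, 2016; Guo et al., 2024). We know of no earlier exact risk formula for several populations with partly known variances.

Several of our tools are borrowed. With known variance, Brown's (1971) identity and Stam's (1959) inequality bound a Bayes risk in terms of entropy; see also Guo et al. (2005). A small perturbation is known to make a posterior insensitive to limited side information (Montanari, 2008). The lower bound uses soft covering (Han and Verdú, 1993; Cuff, 2013) and the geometric power allocation of Joseph and Barron (2014). The new ingredient is Lemma 1 below.

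## 3 Statistical properties

We treat $s$ and the $n_j$ as functions of $p\to\infty$, and make three assumptions.

- **A1.** (Normal errors) The $\varepsilon_j$ are independent standard normal vectors.
- **A2.** (Fixed side information) $J$, $\Gamma$ and $\mathcal K$ do not depend on $p$, and $\mathcal K$ is nonempty and convex.
- **A3.** (Critical sample sizes) $s\ge1$, $\log s=o(\log p)$, and $n_j/D\to\nu_j\in(0,\infty)$ for each $j$.

Assumption **A2** covers all the examples in Section 2.1. Under **A3**, $D\sim s\log p$. We place no condition on the designs, so they may have arbitrary linkage disequilibrium, or zero columns for SNPs absent from some populations.

Our key technical result says that the picture in Section 2.2 applies to every design and prior. Let $Y_t$ be the stacked response plus independent $N(0,tI_n)$ noise. Given a prior, let $f_t$ be the marginal density of $Y_t$. Write $\psi_t=\nabla\log f_t(Y_t)$ for its score and $\psi_{t,j}$ for the block belonging to population $j$.

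**Lemma 1.** *Suppose **A1**–**A3** hold and fix $M<\infty$. For each $p$, take any designs and any finitely supported prior satisfying the sparsity and signal-to-noise constraints, with $\sigma_j^2\in[1,e^M]$ for all $j$. Then there is a nonrandom $t=t_p\le n^{-1/4}$ such that, with*
$$
g_j=\|\psi_{t,j}\|^2/n_j,\qquad z_j=-\log(\sigma_j^2g_j),
$$
*the distance from $z$ to $\mathcal Z$ tends to zero in probability.*

The observable quantity $1/g_j$ thus acts as the total variance of population $j$. Stam's inequality alone would control only averages of $g$. That is not enough when the variances are unknown, because the risk involves the posterior mean of $e^{z_j}$. Lemma 1 controls $z$ itself, and leads to our main result.

**Theorem 1.** *If **A1**–**A3** hold, then*
$$
\lim_{p\to\infty}\ \sup_X\frac{\mathcal R(X)}{D}=V(\mathcal K).
$$
*If the entries of the $X_j$ are independent standard normal variables, then $\mathcal R(X)/D\to V(\mathcal K)$ in probability.*

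Theorem 1 reduces the statistical problem to the finite-dimensional problem (5). Its lower bound applies to HEAT and all its variants, however they are tuned. Proofs are in the Supplementary Material.

## 4 Accommodating different kinds of variance information

### 4.1 When the variances need not be known

Define
$$
V_0=\nu\big[1-\exp\{-\min(2/\nu,\gamma)\}\big].
$$

**Corollary 1.**

*(a) We have $V(\mathcal K)\ge V_0$. Equality holds if any two points of $\mathcal K$ are comparable in the coordinatewise order, or if $2/\nu\ge\gamma$.*

*(b) If $2/\nu<\gamma$ and $\mathcal K$ is not contained in a line, then $V(\mathcal K)>V_0$.*

*(c) If $\Gamma<\infty$, then $V(\mathcal K)\le V_0\,\Gamma/\log(1+\Gamma)$. No smaller factor is valid for all $J$, $\nu_j$ and $\mathcal K$.*

By (a), $V_0$ is the oracle value. It is also attained when only the variance ratios are known, or when all variances but one are known. By (b), two free variance parameters always cost something, unless $2/\nu\ge\gamma$, in which case linear shrinkage is already minimax. Part (c) limits the cost when heritability is moderate. If all heritabilities are at most one half, the factor is at most $1/\log2\approx1.44$.

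### 4.2 Pilot estimates

**Corollary 2.** *Let $\mathcal K$ be a product of closed intervals of lengths $\eta_j\in[0,\infty]$. Then*
$$
V(\mathcal K)\le V_0+\frac{e^{-2/\nu}}8\sum_j\nu_j\eta_j^2.
$$
*If $J=2$, $\nu_1=\nu_2$ and $\Gamma=\infty$, then*
$$
V(\mathcal K)=\nu\left\{1-\frac{e^{-2/\nu}}{\cosh(\eta/2)}\right\},\qquad\eta=\min(\eta_1,\eta_2,4/\nu).
$$

The second formula shows that the constant in the first is sharp as $\eta_1=\eta_2\to0$. The approximation terms of Molstad et al. (2023) are also quadratic in the pilot error. Those terms bound the coefficient error of one estimator, and they grow with the size of the signal. The unavoidable cost under (2) stays bounded however strong the signal is. Moreover, by Corollary 1, an error common to all pilots costs nothing.

### 4.3 No information

**Corollary 3.** *Let $\mathcal K=\mathbb R^J$, $\Gamma=\infty$ and $q_j=e^{2/\nu_j}$. Then*
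$$
V(\mathbb R^J)=\min_{\tau\ge0}\bigg[\tau^2+\sum_j\nu_j\bigg\{1-\frac{\tau}{\sqrt{\nu_j(q_j-1)}}\bigg\}_+^2\bigg].
$$
*If all $q_j$ equal $q$, then*
$$
V(\mathbb R^J)=\nu\Big(1-\frac{J}{q+J-1}\Big),\qquad V_0=\nu\big(1-q^{-1/J}\big).
$$
*The supremum over $q$ of their ratio is $(1+\sqrt2)/2$ for $J=2$, and is asymptotic to $J/\log J$ as $J\to\infty$.*

The first display has the form of Pinsker's (1980) risk over an ellipsoid, with populations in place of frequencies. In the second, not knowing the variances replaces the geometric mean of $(q,1,\dots,1)$ by its arithmetic mean. The least favorable prior gives all the heritability to one population and hides which one it is.

The table gives the limiting risk per observation for $J$ populations of common size $m$. The first row is the case $J=1$, which corresponds to analyzing each population separately.

| | $2D/m=0.5$ | $2D/m=2$ | $2D/m=4$ |
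|---|---|---|---|
| Separate analyses | 0.393 | 0.865 | 0.982 |
| $J=2$, known / unknown variances | 0.221 / 0.245 | 0.632 / 0.762 | 0.865 / 0.964 |
| $J=10$, known / unknown variances | 0.049 / 0.061 | 0.181 / 0.390 | 0.330 / 0.843 |
| $J=100$, known / unknown variances | 0.005 / 0.006 | 0.020 / 0.060 | 0.039 / 0.349 |

For two equal populations, the gap never exceeds 21%. Experiments with $J=2$ may therefore say little about the value of variance information in studies with many groups.

## 5 Discussion

Theorem 1 is a benchmark and does not supply an algorithm. Its upper bound uses a minimax theorem, and we do not claim that HEAT, or any polynomial-time method, attains it. The result concerns in-sample error with $s$ known, and does not cover prediction in new individuals.

The condition $\log s=o(\log p)$ is needed only for the lower bound. The proof of the upper bound uses only $s/p\to0$. When $s$ is a power of $p$, it may be possible to tell which population carries the signal without finding the support. We do not know the exact risk in that case.

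## Supplementary Material

### S1 Preliminaries

We write $V=V(\mathcal K)$ and use three standard facts.

**(F1)** The score of a mixture is the posterior mean of the scores of its components.

**(F2)** A smooth density on $\mathbb R^n$ with finite variance and Fisher information $I$ has entropy $h\ge(n/2)\log(2\pi en/I)$ (Stam, 1959; Dembo et al., 1991). Let $I_j$ be the mean square of the $j$th block of the score. Rescaling block $j$ by $(I_j/n_j)^{1/2}$ gives
$$
h\ge\sum_j\frac{n_j}2\log\frac{2\pi en_j}{I_j}.
$$

**(F3)** Let $P$ and $Q$ have finite second moments, and let $p_u$ and $q_u$ be their densities after adding $N(0,uI_n)$ noise. Then (Verdú, 2010)
$$
\int_0^\infty\mathbb E_{p_u}\|\nabla\log p_u-\nabla\log q_u\|^2\,du\le2\,\mathrm{KL}(P\|Q).
$$

For a bounded set $\mathcal A$, let $V_{\mathcal A}$ denote (5) with $\mathcal A$ in place of $\mathcal Z$. Let $\mathcal Z^\delta$ be the closed $\delta$-neighborhood of $\mathcal Z$ in the supremum norm.

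**Lemma S1.** $V_{\operatorname{int}\mathcal Z}=V=\lim_{\delta\downarrow0}V_{\mathcal Z^\delta}$.

*Proof.* Choose a ball in $\mathcal Z$ with center $z^\circ$ and radius $2c>0$. For $\lambda\in(0,1)$, the map $z\mapsto(1-\lambda)z+\lambda z^\circ$ sends $\mathcal Z^{c\lambda}$ into $\operatorname{int}\mathcal Z$. It preserves confusability: if $a-z^{(i)}\in\mathcal K$ and $k_0\in\mathcal K$, then $(1-\lambda)(a-z^{(i)})+\lambda k_0\in\mathcal K$. It moves each point by $O(\lambda)$, so it changes the objective in (5) by $O(\lambda)$. Hence $V_{\mathcal Z^{c\lambda}}\le V_{\operatorname{int}\mathcal Z}+O(\lambda)$. The inclusions $\operatorname{int}\mathcal Z\subset\mathcal Z\subset\mathcal Z^{c\lambda}$ finish the proof. ∎

### S2 Proof of Lemma 1

Let $\theta$ be the draw from the prior, $\mu$ the stacked mean, and $S$ a set of $s$ indices, determined by $\theta$, that contains the nonzero rows. Take $Y_t=y+W_t$ for an independent Brownian motion $W$, and put $e_t=Y_t-\mu$. Given $\theta$, the score of $Y_t$ has blocks
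$$
\psi^\theta_{t,j}=-e_{t,j}/(\sigma_j^2+t).
$$

*Step 1: choice of $t$.* For $r\ge t$, differentiating the convolution that takes $f_t$ to $f_r$ gives $\psi_r=\mathbb E(\psi_t\mid Y_r)$. With $I(t)=\mathbb E\|\psi_t\|^2$, it follows that $\mathbb E\|\psi_t-\psi_r\|^2=I(t)-I(r)$. Also $I(0)\le n$ by (F1). Let $\Delta=n^{-1/2}$. Among the first $\lfloor n^{1/4}\rfloor$ consecutive intervals of length $\Delta$, there is therefore one, $[t,t+\Delta]$, on which
$$
\mathbb E\|\psi_t-\psi_r\|^2\le n/\lfloor n^{1/4}\rfloor\qquad\text{for all }r\in[t,t+\Delta].\tag{6}
$$

*Step 2: conditioning.* The laws of $(\sigma^2,g)$ are tight, since $\sum_jn_j\mathbb Eg_j\le n$. Pass to a weakly convergent subsequence, and let $(v,g^\circ)$ be any point in the support of the limit. Let $A$ be the event that $(\sigma^2,g)$ lies in a ball around this point. We let the radius tend to zero so slowly that $\mathbb P(A)\ge1/\log n$. Write $\mathbb E_A$ for expectation given $A$.

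The event $A$ is determined by $(\theta,Y_t)$, so the later increments of $W$ are independent of it. For $r>t$, let $\psi_r^A$ and $\psi_r^{A,\theta}$ be the scores of $Y_r$ given $A$ and given $(A,\theta)$. Conditioning on $A$ multiplies the density of $Y_t$ by at most $1/\mathbb P(A)$. Given $\theta$, it multiplies the density by at most $1/\mathbb P(A\mid\theta)$. By (F3) and Jensen's inequality,
$$
\int_t^{t+\Delta}\mathbb E_A\big(\|\psi_r^A-\psi_r\|^2+\|\psi_r^{A,\theta}-\psi_r^\theta\|^2\big)\,dr
\le2\log\frac1{\mathbb P(A)}+2\,\mathbb E_A\log\frac1{\mathbb P(A\mid\theta)}\le4\log\log n.
$$
Fix $r\in(t,t+\Delta)$ at which the integrand is at most $4n^{1/2}\log\log n=o(n)$. By (6), we also have $\mathbb E_A\|\psi_t-\psi_r\|^2=o(n)$. Consequently,
$$
I_j:=\mathbb E_A\|\psi^A_{r,j}\|^2=n_j\{g_j^\circ+o(1)\}.\tag{7}
$$
Any variable $U$ with $\mathbb EU^2=O(n)$ has $\mathbb E_A|U|=O(\sqrt{n\log n})$, by Cauchy–Schwarz. Taking $U=\|e_{r,j}\|^2-n_j(\sigma_j^2+r)$ gives
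$$
\mathbb E_A\|e_{r,j}\|^2=n_j\{v_j+o(1)\}.\tag{8}
$$

*Step 3: the coordinatewise constraints.* By (F1), the choice of $r$, and (8),
$$
I_j\le\mathbb E_A\|\psi_{r,j}^{A,\theta}\|^2=\mathbb E_A\|\psi^\theta_{r,j}\|^2+o(n)=n_j\{1/v_j+o(1)\}.
$$
Hence $v_jg_j^\circ\le1$.

Suppose $\Gamma<\infty$. Taking $U=\langle\mu_j,e_{r,j}\rangle$ and using (8) gives $\mathbb E_A\|Y_{r,j}\|^2\le n_j\{(1+\Gamma)v_j+o(1)\}$. Integration by parts and Cauchy–Schwarz give
$$
n_j=-\mathbb E_A\langle\psi^A_{r,j},Y_{r,j}\rangle\le\big(I_j\,\mathbb E_A\|Y_{r,j}\|^2\big)^{1/2}.
$$
Hence $v_jg^\circ_j\ge1/(1+\Gamma)$.

*Step 4: the information constraint.* All entropies in this step are computed given $A$. Fix $\kappa>0$ and let $Y'=Y_r+\kappa\xi$, where $\xi$ is an independent standard normal vector. The score of $Y_r$ given $Y'$ is $\psi_r^A+\xi/\kappa$. Its $j$th block has mean square $I_j+n_j/\kappa^2$. Applying (F2) conditionally on $Y'$, and then Jensen's inequality and (7), gives
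$$
h(Y_r\mid Y')\ge\sum_j\frac{n_j}2\log\frac{2\pi e}{g_j^\circ+\kappa^{-2}+o(1)}.
$$

Let $P_S$ project each block onto the span of the columns of $X_j$ in $S$. Since $S$ takes at most $e^D$ values,
$$
h(Y_r\mid Y')\le D+h(Y_r\mid Y',S)\le D+h(Y_r-P_SY').
$$
Now $Y_r-P_SY'=(I-P_S)e_r-\kappa P_S\xi$. By (8) and $s=o(n)$, its $j$th block has mean square at most $n_j\{v_j+o(1)\}$. The Gaussian maximum entropy bound therefore gives
$$
h(Y_r\mid Y')\le D+\sum_j\frac{n_j}2\log\big[2\pi e\{v_j+o(1)\}\big].
$$
Compare the two bounds, divide by $D$, and let $p\to\infty$ and then $\kappa\to\infty$. This yields $g_j^\circ>0$ for all $j$, and $-\sum_j\nu_j\log(v_jg_j^\circ)\le2$.

By Steps 3 and 4, every subsequential limit of the law of $(\sigma^2,g)$ is supported where $z\in\mathcal Z$. The portmanteau theorem completes the proof. ∎

### S3 Proof of Theorem 1: upper bound

It suffices to estimate $\mu$, since projecting onto the column spaces of the $X_j$ cannot increase the loss. By convexity of the loss, we may also use randomized estimators.

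*Step 1: Bayes risk on a cube.* Fix $M$, and restrict $\log\sigma^2$ to a cube of side $M$. Take any sequence of designs, cubes and finitely supported priors. After rescaling the responses and translating $\mathcal K$, Lemma 1 applies.

Fix $\delta>0$, put $x=e^z$, and let $G=\{z\in\mathcal Z^\delta\}$, so that $\mathbb P(G)\to1$. If $\mathbb P(G\mid Y_t)>0$, define
$$
\bar x=\mathbb E(x\mid Y_t,G),\qquad b_j=1/\bar x_j,\qquad\widehat\mu_j=Y_{t,j}+b_j\psi_{t,j}/g_j.
$$
Otherwise put $b=0$ and $\widehat\mu=Y_t$, and read $b_j^2x_j$ as zero below.

Given $Y_t$, the vector $g$ is fixed and $-\log g-z=\log\sigma^2\in\mathcal K$. The possible values of $z$ on $G$ therefore form a confusable family, and $\Psi(\bar x)\le V_{\mathcal Z^\delta}$.

By (F1), $\mathbb E\{e_{t,j}/(\sigma_j^2+t)\mid Y_t\}=-\psi_{t,j}$. Expanding the square gives
$$
\mathbb E\frac{\|\widehat\mu_j-\mu_j\|^2}{\sigma_j^2+t}\le n_j\,\mathbb E\big(1-2b_j+b_j^2x_j\big).\tag{9}
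$$
When $b\ne0$, some possible value of $z$ lies in $\mathcal Z^\delta$, and all other possible values are within $M$ of it. So the integrand in (9) is bounded, and the complement of $G$ contributes $o(n)$. Given $Y_t$ and $G$, the integrand has mean $1-1/\bar x_j$. Finally, $\sigma_j^2+t\le(1+t)\sigma_j^2$, so the Bayes risk is at most $D\{V_{\mathcal Z^\delta}+o(1)\}$.

By Lemma S1, the Bayes risk is at most $D\{V+o(1)\}$, uniformly over designs, cubes of side $M$, and finitely supported priors.

*Step 2: minimax risk on a cube.* The minimax risk is the supremum of these Bayes risks, by the following standard argument. Let $R$ exceed that supremum. For any finite set of parameters, the separating hyperplane theorem gives an estimator with risk at most $R$ on that set.

Fix a parameter $\theta_0$ in the restricted set. For each $\theta$, the estimators in $L^2(\mathbb P_{\theta_0})$ with risk at most $R$ at $\theta$ form a convex set. This set is closed by Fatou's lemma, because the sampling laws are mutually absolutely continuous. It is thus weakly closed, and it is weakly compact for $\theta=\theta_0$. The finite intersection property gives one estimator with risk at most $R$ at every $\theta$.

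*Step 3: finding the cube.* Let $P_{j,T}$ project onto the span of the columns of $X_j$ in $T$, and define
$$
\bar\sigma_j^2=\min_{|T|=s}\|(I-P_{j,T})y_j\|^2/n_j.
$$
Always $n_j\bar\sigma_j^2\le\sigma_j^2\|\varepsilon_j\|^2$. For each $T$, the residual sum of squares divided by $\sigma_j^2$ stochastically dominates $\chi^2_{n_j-s}$. We have $\mathbb P(\chi_k^2\le ck)\le(ec)^{k/2}$ for $c<1$, and there are $e^D$ sets $T$. A union bound gives a constant $C$, depending only on the $\nu_j$, such that
$$
|\log(\bar\sigma_j^2/\sigma_j^2)|\le C,\qquad\sigma_j\|\varepsilon_j\|\le C\sqrt{n_j}\,\bar\sigma_j\qquad\text{for all }j,\tag{10}
$$
with probability tending to one, uniformly over designs and parameters.

Let $M$ be an integer, and draw $U$ uniformly from $\{1,\dots,M\}$. Partition $\mathbb R^J$ into cubes using the grid $U+M\mathbb Z$ in each coordinate. Apply the estimator of Step 2 for the cube containing $\log\bar\sigma^2$, or use $y$ if that cube misses $\mathcal K$. Then project its $j$th block onto the ball with center $y_j$ and radius $C\sqrt{n_j}\,\bar\sigma_j$.

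Suppose that (10) holds and that no grid point is within $C$ of any $\log\sigma_j^2$. Then the selected cube is the one containing $\log\sigma^2$, which depends on $U$ but not on the data. Also, each ball contains $\mu_j$, so the projection does not increase the loss. This event contributes at most $D\{V+o(1)\}$ to the risk.

Its complement has probability at most $J(2C+1)/M+o(1)$, and the loss never exceeds $(1+C)^2\|\varepsilon\|^2$. By Cauchy–Schwarz, the complement contributes at most $D\{O(M^{-1/2})+o(1)\}$. Letting $p\to\infty$ and then $M\to\infty$ gives $\limsup_p\sup_X\mathcal R(X)/D\le V$. ∎

### S4 Proof of Theorem 1: lower bound

Let the designs have independent standard normal entries. Take a confusable family in $\operatorname{int}\mathcal Z$ and weights $\pi$, and put $\bar x=\sum_i\pi_ie^{z^{(i)}}$. After rescaling the responses, we may assume that $a=0$. Choose $\delta\in(0,1)$ such that every member satisfies $\sum_j\nu_jz_j<2(1-\delta)^2$.

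*Step 1: the prior.* Draw a member $z$ according to $\pi$. Put $x=e^z$ and $\sigma_j^2=1/x_j$. Let $v_{0j},\dots,v_{sj}$ be the geometric progression with
$$
v_{0j}=(1-\delta)/x_j,\qquad v_{sj}=1-\delta/x_j,
$$
and put $\alpha_{lj}=(v_{lj}-v_{l-1,j})^{1/2}$. Form $s$ disjoint groups of $N=\lfloor p/s\rfloor$ columns. Draw $k_l$ uniformly from group $l$, independently for each $l$. Give column $k_l$ the coefficient $\alpha_{lj}$ in population $j$, and set all other coefficients to zero.

Then $\|X_j\beta_j\|^2/(n_j\sigma_j^2)\to x_j-1<\Gamma$ in probability, so $(B,\sigma)\in\Omega$ with probability tending to one. Write $\varepsilon=\sqrt{1-\delta}\,\varepsilon'+\sqrt\delta\,\xi$, with $\varepsilon'$ and $\xi$ independent and standard normal. Then
$$
y_j=u_j+\sqrt{\delta/x_j}\,\xi_j,\qquad u_j=X_j\beta_j+\sqrt{v_{0j}}\,\varepsilon'_j.
$$

*Step 2: the support is hidden.* Fix $z$. Let $Q_l$ be the centered Gaussian law with variance $v_{lj}$ on block $j$. We claim that
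$$
\mathrm{TV}\big\{\mathrm{law}(X,u),\ \mathrm{law}(X)\otimes Q_s\big\}\le2sN^{-\delta^2/32}\to0.\tag{11}
$$

Consider the channel that multiplies block $j$ of a standard normal input by $\alpha_{lj}$ and adds noise with law $Q_{l-1}$. Its output law is $Q_l$. Let $\iota$ be the log ratio of the channel density to the output density. Concavity of the logarithm gives $\log(v_{sj}/v_{0j})\le z_j/(1-\delta)$. Since $s\log N\sim D$, for large $p$ we have
$$
\mathbb E\iota=\frac12\sum_jn_j\log\frac{v_{lj}}{v_{l-1,j}}\le(1-\delta)\log N.
$$

Each coordinate contributes $(\zeta_1^2-\zeta_0^2)/2$ to $\iota-\mathbb E\iota$, where $\zeta_1$ is the standardized output and $\zeta_0$ the standardized noise. The variables $\zeta_1+\zeta_0$ and $\zeta_1-\zeta_0$ are independent. The contribution is therefore $\rho$ times a product of two independent standard normals, where
$$
\rho^2=1-v_{l-1,j}/v_{lj}\le\log(v_{lj}/v_{l-1,j}).
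$$
For $\lambda^2\le1/2$, taking the product over all coordinates gives
$$
\mathbb Ee^{\lambda(\iota-\mathbb E\iota)}=\prod(1-\lambda^2\rho^2)^{-1/2}\le e^{2\lambda^2\mathbb E\iota}.
$$
Set $\Lambda=(1-\delta/2)\log N$ and $\lambda=\delta/8$. Then $\mathbb P(\iota>\Lambda)\le N^{-\delta^2/32}$.

Now average the channel density over $N$ independent inputs, and split it according to whether $\iota>\Lambda$. The part with $\iota>\Lambda$ has expected mass $\mathbb P(\iota>\Lambda)$. The other part has pointwise variance at most $e^\Lambda/N$ times the squared output density. The expected total variation distance from the average to $Q_l$ is thus at most
$$
\mathbb P(\iota>\Lambda)+\tfrac12(e^\Lambda/N)^{1/2}\le2N^{-\delta^2/32}.
$$

Build $u$ by starting from the noise, which has law $Q_0$, and adding the selected columns one at a time. At stage $l$, replace the previous partial sum by a draw from $Q_{l-1}$ independent of $X$, and apply the last bound to group $l$. The triangle inequality gives (11) by induction. The limit in (11) is zero because $\log s=o(\log p)$.

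*Step 3: the risk.* Define
$$
\mathcal B(X)=\inf_{\widehat B}\ \mathbb E\big[\mathcal L(\widehat B)\,1\{(B,\sigma)\in\Omega\}\mid X\big]\le\mathcal R(X).
$$
Take the Bayes rule attaining this infimum. Let $w_j=w_j(X,y)$ be its residual $y_j-X_j\widehat\beta_j$, projected onto the centered ball of radius $2\sqrt{n_j}$. Put
$$
\widetilde{\mathcal L}=\sum_jx_j\|\sigma_j\varepsilon_j-w_j\|^2.
$$
When all $\|\varepsilon_j\|\le2\sqrt{n_j}$, we have $\widetilde{\mathcal L}\le\mathcal L$. Also $\mathbb E\widetilde{\mathcal L}^2=O(n^2)$, so events of vanishing probability contribute $o(n)$ to $\mathbb E\widetilde{\mathcal L}$. Hence $\mathbb E\mathcal B(X)\ge\mathbb E\widetilde{\mathcal L}-o(n)$.

Since $\mathbb E(\xi\mid X,B,z,\varepsilon)=\sqrt\delta\,\varepsilon$,
$$
\mathbb E(\widetilde{\mathcal L}\mid z)=n+\sum_j\mathbb E\Big\{x_j\|w_j\|^2-2\sqrt{x_j/\delta}\,\langle w_j,\xi_j\rangle\ \Big|\ z\Big\}.
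$$
The integrand is a function of $(X,u,\xi)$, and has second moment $O(n^2)$ under either law in (11). We may therefore take $u\sim Q_s$ independent of $X$, at a cost of $o(n)$.

Under that law, $y$ is standard normal and independent of $X$, whichever $z$ was drawn. Moreover, $\mathbb E(\xi_j\mid X,y)=\sqrt{\delta/x_j}\,y_j$. Write $\mathbb E_0$ for expectation under this common law of $(X,y)$. Averaging over $\pi$ and completing the square gives
$$
\mathbb E\widetilde{\mathcal L}=n+\sum_j\mathbb E_0\big(\bar x_j\|w_j\|^2-2\langle w_j,y_j\rangle\big)+o(n)\ \ge\ \sum_jn_j(1-1/\bar x_j)-o(n).
$$

Thus $\liminf\mathbb E\mathcal B(X)/D\ge\Psi(\bar x)$, which can be made arbitrarily close to $V$ by Lemma S1. By Section S3, $\mathcal B(X)\le\mathcal R(X)\le D\{V+o(1)\}$ for all $X$. Markov's inequality now gives $\mathcal R(X)/D\to V$ in probability, and both statements of the theorem follow. ∎

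### S5 Proofs of the corollaries

Throughout, $\bar x$ denotes the average of $e^z$ over a confusable family in $\mathcal Z$. The weighted arithmetic–geometric mean inequality gives
$$
\Psi(x)\le\nu\Big[1-\exp\Big\{-\nu^{-1}\sum_j\nu_j\log x_j\Big\}\Big].\tag{12}
$$

*Proof of Corollary 1.* (a) By (12), $V_0=\max_{z\in\mathcal Z}\Psi(e^z)$, attained at a constant vector. A single point is confusable, so $V\ge V_0$. If $\mathcal K$ is totally ordered, every confusable family has a largest member $z$. Then $\bar x\le e^z$, so $V=V_0$. If $2/\nu\ge\gamma$, equality follows from $\bar x_j\le e^\gamma$.

(b) The set $\mathcal K$ contains a triangle, and hence two distinct points whose difference $d$ satisfies $\sum_j\nu_jd_j=0$. For small $\lambda>0$, the two points $(2/\nu)\mathbf1\pm\lambda d$ form a confusable family in $\mathcal Z$. Equal weights give $\bar x_j=e^{2/\nu}\cosh(\lambda d_j)$, so $V>V_0$.

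(c) By (a), we may assume $2/\nu<\gamma$. Let $c=\Gamma/\gamma\ge1$. Since $e^z-1\le cz$ on $[0,\gamma]$, we have $\sum_j\nu_j(\bar x_j-1)\le2c$. Concavity of $1-1/x$ gives
$$
V\le\frac{2c}{1+2c/\nu}\le\frac{2c}{1+2/\nu}\le c\,\nu(1-e^{-2/\nu})=cV_0.
$$
For sharpness, take $\mathcal K=\mathbb R^J$ and $\nu_j=2/\gamma$. Give equal weight to the $J$ points having one coordinate equal to $\gamma$ and the others zero. Then $\bar x_j=1+\Gamma/J$. As $J\to\infty$, $\Psi(\bar x)\to2c$ and $V_0\to2$. ∎

*Proof of Corollary 2.* In a confusable family, $z_j$ ranges over an interval of length at most $\eta_j$. Hoeffding's lemma gives $\log\bar x_j\le\mathbb E_\pi z_j+\eta_j^2/8$. Hence $\sum_j\nu_j\log\bar x_j\le2+\sum_j\nu_j\eta_j^2/8$. When $2/\nu<\gamma$, the first claim follows from (12) and $1-e^{-w}\le w$. Otherwise it follows from Corollary 1(a).

For the second claim, the constraint in (4) is $z_1+z_2\le4/\nu$. Thus
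$$
\bar x_1\bar x_2\le e^{4/\nu}\,\mathbb E_\pi e^{z_j}\,\mathbb E_\pi e^{-z_j},\qquad j=1,2.
$$
For at least one $j$, $z_j$ ranges over an interval of length at most $\eta$. For that $j$, the Kantorovich inequality bounds the product of the two expectations by $\cosh^2(\eta/2)$. Now (12) gives the upper bound. It is attained by equal weights on $(2/\nu)\mathbf 1\pm(\eta/2)(1,-1)$. ∎

*Proof of Corollary 3.* Every family is confusable, so $V$ is the maximum of $\Psi$ over the convex hull of $e^{\mathcal Z}$. This hull is the simplex
$$
\Big\{x:\ x_j\ge1,\ \ \sum_j\frac{x_j-1}{q_j-1}\le1\Big\}.
$$
Indeed, its vertices lie in $e^{\mathcal Z}$, and convexity gives $e^{z_j}-1\le(\nu_jz_j/2)(q_j-1)$ on $\mathcal Z$. The first formula follows by Lagrange duality, with multiplier $\tau^2$, from the identity
$$
\sup_{x\ge1}\{1-1/x-b^2(x-1)\}=(1-b)_+^2,\qquad b\ge0.
$$

For equal $q_j$, symmetry and concavity place the maximum at $x_j=1+(q-1)/J$. When $J=2$, the ratio $V/V_0$ equals $r(r+1)/(r^2+1)$ with $r=\sqrt q$. This is largest at $r=1+\sqrt2$, where it equals $(1+\sqrt2)/2$.

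As $J\to\infty$, the choice $q=J\log J$ gives a ratio asymptotic to $J/\log J$. For the converse, fix $\delta\in(0,1)$. If $q\le J^{1-\delta}$, the ratio is at most $\{1+o(1)\}(q-1)/\log q=O(J^{1-\delta})$. Otherwise it is at most $(1-q^{-1/J})^{-1}\le\{1+o(1)\}J/\{(1-\delta)\log J\}$. Letting $\delta\to0$ completes the proof. ∎

## References

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42.

Chaabouni, Y. and Gamarnik, D. (2026). Price of quality: sufficient conditions for sparse recovery using mixed-quality data. arXiv:2605.10713.

Cuff, P. (2013). Distributed channel synthesis. *IEEE Trans. Inform. Theory* 59.

Dembo, A., Cover, T. M. and Thomas, J. A. (1991). Information theoretic inequalities. *IEEE Trans. Inform. Theory* 37.

Giraud, C., Huet, S. and Verzelen, N. (2012). High-dimensional regression with unknown variance. *Statist. Sci.* 27.

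Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

Guo, Y., Ghosh, S., Weng, H. and Maleki, A. (2024). A note on the minimax risk of sparse linear regression. arXiv:2405.05344.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* 39.

Joseph, A. and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* 60.

Liu, H., Wang, L. and Zhao, T. (2015). Calibrated multivariate regression with application to neural semantic basis discovery. *J. Mach. Learn. Res.* 16.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39.

Molstad, A. J., Cai, Y., Reiner, A. P., Kooperberg, C., Sun, W. and Hsu, L. (2023). Heterogeneity-aware integrative regression for ancestry-specific association studies. arXiv:2306.05571.

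Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* 16.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Ren, Z., Kang, Y., Fan, Y. and Lv, J. (2019). Tuning-free heterogeneous inference in massive networks. *J. Amer. Statist. Assoc.* 114.

Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.

Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inform. Control* 2.

Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44.

Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inform. Theory* 56.

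Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.
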